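# Uniform consistency of simplicial similarity: an extension to sets and a converse

Claude

*Autonomous unpublished manuscript*

**Abstract**

The simplicial similarity of two points is the probability that a random simplex contains both. López and Romo (2010) proved that its sample version is strongly consistent, uniformly in one of the points, for independent observations from an absolutely continuous distribution $F$. Here consistency is obtained for every $F$, at the root-$n$ rate and uniformly over all sets of points, and then a converse is proved. Assume that $F$ gives no mass to hyperplanes and that either the dimension is at most two or $F$ satisfies a condition weaker than having a finite mean. Then the sample similarity of an arbitrary data sequence converges uniformly to that of $F$ if, and only if, the empirical distributions converge weakly to $F$. In particular, the similarity determines $F$. For bounded densities with bounded support, the equivalence is quantified by a two-sided inequality. The results are applied to the normal completion used in hierarchical clustering.

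**Keywords:** Statistical depth, Similarity functions, Uniform consistency, Characterization of distributions, Zonoids.

## 1 INTRODUCTION

Depth functions rank the points of a multivariate space from the center of a distribution outwards. López and Romo (2010) used the same geometry to compare points with one another: two points are similar when many random simplices contain both. Their main result, Theorem 12, states that for a random sample from an absolutely continuous distribution $F$ in $\mathbb R^d$ and a fixed point $y$,

$$\sup_{x\in\mathbb R^d}|SS_n(x,y)-SS(x,y;F)|\longrightarrow 0 \tag{1}$$

almost surely, where $SS$ is the simplicial similarity and $SS_n$ its sample version.

Stronger statements of this kind follow from general theory. The limit theorems of Arcones and Giné (1993) for U-processes indexed by Vapnik–Chervonenkis (VC) classes give uniformity in both points and the root-$n$ rate, for any $F$. Deviation inequalities for such processes have been sharpened in Minsker and Yao (2026). All these results give sufficient conditions for (1). The aim of this work is to find exactly which data sequences satisfy it. Three results are obtained.

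1. For a random sample from any $F$, the error is of order at most $n^{-1/2}$ in probability, uniformly over all subsets of $\mathbb R^d$ in place of pairs (Theorem 11). For $d\ge2$ this is not a VC class.

2. Suppose that $F$ gives no mass to hyperplanes and satisfies condition (M) below. This condition holds if $d\le 2$, or if $F$ has a finite mean, or if all coordinates are non-negative. Then, for an arbitrary data sequence, (1) holds for every $y$ if, and only if, the empirical distributions converge weakly to $F$. Convergence at almost every pair in an arbitrarily thin neighborhood of the diagonal $x=y$ already implies uniform convergence over all sets (Theorem 13).

3. If $F$ has a bounded density with bounded support, the uniform distance between its similarity and that of any other distribution lies, up to constants, between two powers of their halfspace distance (Theorem 14). The exponent in the lower bound is $9(d+1)$, and no exponent below $d-1$ is possible (Proposition 15).

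The first result and the sufficiency in the second adapt an argument of Dümbgen (1992). The main contribution is the necessity, together with its quantitative form. It rests on the fact that, under the assumptions of the second result, simplicial similarity determines $F$ among all distributions (Theorem 8). To our knowledge, neither this fact nor a converse of (1) was previously available.

Section 2 recalls two depth functions and the earlier work on them. Section 3 defines the similarity of a set and states the assumptions. Section 4 contains the theorems and their proofs. A consequence for clustering is given in Section 5, and Section 6 concludes.

## 2 Statistical depth

Let $X_1,X_2,\dots$ be independent with distribution $G$, and let $S=S[X_1,\dots,X_{d+1}]$ be the closed convex hull of the first $d+1$ of them. The simplex $S$ is called nondegenerate if $Vol(S)>0$. Two depth functions will be needed.

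1. Simplicial depth (Liu (1990)): It is $SD(x;G)=Pr_G(x\in S)$. Its integral is denoted by
$$v(G)=\int SD(x;G)\,dx=E_G\,Vol(S),$$
and it is positive exactly when $G$ is not concentrated on a hyperplane.

2. Oja depth (Oja (1983)): It is $[1+O(z;G)]^{-1}$, where
$$O(z;G)=E_G\,Vol(S[z,X_1,\dots,X_d]).$$
Notice that $\int O(z;G)\,dG(z)=v(G)$. If $G$ has a finite mean, $O(\cdot;G)$ is finite and convex, and hence continuous.

Liu (1990) proved uniform consistency of the sample simplicial depth for bounded densities. Dümbgen (1992) compared simplicial depths by means of a distance over intersections of halfspaces, and derived continuity under weak convergence at distributions that give no mass to hyperplanes.

In the opposite direction, a depth need not determine the distribution, as Nagy (2021) showed for halfspace depth. For simplicial depth, Laketa and Nagy (2023) obtained a characterization of atomic measures under mild conditions. Koshevoy (2003) showed that Oja depth determines distributions with compact support of full dimension, using the lift zonoids of Koshevoy and Mosler (1998). The link between Oja depth and zonoids used below comes from those two works. The link between simplicial similarity and Oja depth is established here, in Lemma 6.

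## 3 Simplicial similarity

López and Romo (2010) point out that their definition extends to more than two points. It will be used for arbitrary sets.

**Definition 1** *The simplicial similarity of a set $K\subseteq\mathbb R^d$ with respect to $G$ is $SS(K;G)=Pr_G(K\subseteq S)$. Given points $x_1,\dots,x_n$, with $n\geq d+1$ and empirical distribution $F_n$, its sample version is*

$$SS_n(K)=\binom{n}{d+1}^{-1}\sum_{i_1<\dots<i_{d+1}}I\left(K\subseteq S[x_{i_1},\dots,x_{i_{d+1}}]\right).$$

The condition $K\subseteq S$ defines a closed set of vertex tuples, so the probability exists for every $K$. For $K=\{x,y\}$ we write $SS(x,y;G)$ and $SS_n(x,y)$. We also put

$$\Gamma(x,y;G)=SD(x;G)-SS(x,y;G)=Pr_G(x\in S,\ y\notin S).$$

**Remark 2** *For $d\ge2$, the kernels $I(K\subseteq S)$ do not form a VC class. Take simplices $S_1,\dots,S_m$ circumscribed about one ball, no two sharing a point of tangency. Near a point of tangency of $S_i$ there is a point $k_i$ outside $S_i$ and inside all the others. For any index set $J$, the set $\{k_i:i\in J\}$ lies in $S_j$ exactly when $j\notin J$.*

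**Definition 3** *A distribution $F$ is regular if every hyperplane has probability zero. It satisfies condition (M) if $d\le2$, or if there is an affine function $\ell$ such that, for $X\sim F$,*

$$\ell(X)\ge1\ \text{ a.s.}\qquad\text{and}\qquad E\left[\|X\|/\ell(X)\right]<\infty .$$

Absolutely continuous distributions are regular. A finite mean gives (M), with $\ell=1$. Non-negative coordinates also give (M), whatever the tails, with $\ell$ equal to one plus the sum of the coordinates.

A neighborhood of the diagonal is an open set $W\subseteq\mathbb R^d\times\mathbb R^d$ containing all the pairs $(x,x)$. "Almost every" refers to Lebesgue measure, and $B_r$ is the closed ball of radius $r$ centered at the origin.

## 4 PROPERTIES

### 4.1 Characterization property

In this subsection the distribution is recovered from its similarity. Mixed volume is denoted by $\mathcal V$. We use the following stable form of Minkowski's first inequality, which is the cited theorem restricted to convex bodies.

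**Lemma 4 (Theorem 1.1 in Figalli, Maggi and Pratelli (2010))** *For $m\ge2$ there is $c_m>0$ such that, for compact convex sets $A,B\subset\mathbb R^m$ with nonempty interiors and $r^m=Vol(A)/Vol(B)$,*

$$\mathcal V(A,\dots,A,B)\ge Vol(A)^{\frac{m-1}{m}}Vol(B)^{\frac1m}\left(1+c_m\inf_{b\in\mathbb R^m}\left[\frac{Vol(A\triangle(b+rB))}{Vol(A)}\right]^2\right).$$

For $G$ with a finite mean, let $Z_G\subset\mathbb R^{d+1}$ be the zonoid with support function

$$h_G(a,u)=E_G|a+\langle u,X\rangle|,\qquad a\in\mathbb R,\ u\in\mathbb R^d .$$

The convex function $a\mapsto h_G(-a,u)$ has right derivative $2Pr_G(\langle u,X\rangle\le a)-1$. So, by the Cramér–Wold theorem, $Z_G$ determines $G$.

**Lemma 5** *Let $F$ and $G$ have finite means, with $v(F),v(G)>0$, and let $r^{d+1}=v(F)/v(G)$. Then*

$$\int O(z;F)\,dG(z)\ge v(F)^{\frac d{d+1}}v(G)^{\frac1{d+1}}\left(1+c_{d+1}\left[\frac{Vol(Z_F\triangle rZ_G)}{Vol(Z_F)}\right]^2\right).$$

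**Proof.** Write $\hat x=(1,x)$. For independent $X_i\sim G_i$, the formula for the mixed volume of zonoids (Theorem 5.3.2 in Schneider (2014)) reads

$$\mathcal V(Z_{G_1},\dots,Z_{G_{d+1}})=\frac{2^{d+1}}{(d+1)!}E\left|\det(\hat X_1,\dots,\hat X_{d+1})\right|=\frac{2^{d+1}}{d+1}E\,Vol(S).$$

Hence $Vol(Z_F)$, $Vol(Z_G)$ and $\mathcal V(Z_F,\dots,Z_F,Z_G)$ are the same multiple of $v(F)$, $v(G)$ and $\int O(z;F)\,dG(z)$, respectively. Apply Lemma 4. Both zonoids are symmetric about the origin, so $b\mapsto Vol(Z_F\cap(b+rZ_G))^{1/(d+1)}$ is even. By the Brunn–Minkowski inequality it is concave on its support. The infimum is therefore attained at $b=0$. ■

Differentiating a two-point coverage function along translations is a classical way of obtaining projections of a convex set (Matheron (1975)). Here it is differentiated along contractions towards a point $z$. For $s>0$, let $y_s(x)=(x+sz)/(1+s)$ and

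$$J_s(z;G)=\frac1s\int\Gamma(x,y_s(x);G)\,dx,\qquad J(z;G)=\frac d2\left[(d+1)O(z;G)-v(G)\right].$$

**Lemma 6** *Let $G$ have a finite mean.*

*(i) $J_s(z;G)\le J(z;G)$ for all $z$ and $s$.*

*(ii) If $G$ is regular, $J_s(z;G)\to J(z;G)$ as $s\to0$.*

*(iii) If $G$ has a bounded density with bounded support, then $J(z;G)-J_s(z;G)\le Cs^{4/5}$ for $z\in B_R$, where $C$ depends only on $G$ and $R$.*

**Proof.** By Fubini's theorem, $sJ_s(z;G)=E_G\,Vol\{x\in S:y_s(x)\notin S\}$. Let $V=Vol(S)$, let $V_i$ be the volume of the simplex in which $X_i$ is replaced by $z$, and put

$$a=\tfrac12\Big(\sum_iV_i-V\Big),\qquad\text{so that}\quad d\,E_G\,a=J(z;G).$$

A degenerate simplex contributes nothing to $J_s$ and has $a\ge0$.

Let $S$ be nondegenerate, with barycentric coordinates $\lambda_i$, and let $\Lambda=\sum_i\max(-\lambda_i(z),0)$. Since $V_i=V|\lambda_i(z)|$ and $\sum_i\lambda_i(z)=1$, we have $a=V\Lambda$. The points $x$ and $y_s(x)$ both belong to $S$ exactly when

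$$\lambda_i(x)\ge s\max(-\lambda_i(z),0)\quad\text{for all }i.$$

These inequalities define a homothetic copy of $S$ with ratio $1-s\Lambda$, or the empty set if $s\Lambda>1$. Therefore

$$\frac1s\,Vol\{x\in S:y_s(x)\notin S\}=\frac Vs\left[1-(1-s\Lambda)_+^d\right]. \tag{2}$$

The right-hand side is at most $da$ and tends to $da$ as $s\to0$. This proves (i). It also proves (ii), because under a regular distribution $S$ is almost surely nondegenerate.

For $\tau\ge0$ we have $d\tau-1+(1-\tau)_+^d\le d^2\tau\min(1,\tau)\le d^2\tau^{9/5}$. Taking $\tau=sa/V$ gives, in case (iii),

$$J(z;G)-J_s(z;G)\le d^2s^{4/5}E_G\left[a^{9/5}V^{-4/5}\right].$$

Here $a$ is bounded. Moreover, $d!\,V$ is the product, over $j=2,\dots,d+1$, of the distances from $X_j$ to the affine hull of the preceding vertices. Given those vertices, such a distance is below $t$ with probability at most $Ct$, since $X_j$ must then lie in a slab of width $2t$. Its power $-4/5$ thus has bounded conditional expectation, and $E_GV^{-4/5}<\infty$. ■

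The diagonal is a null set, so the next lemma is needed to pass from similarities to depths.

**Lemma 7** *If $SS(x,y;G_n)\to SS(x,y;F)$ for almost every $(x,y)$ in a neighborhood $W$ of the diagonal, then $SD(\cdot;G_n)\to SD(\cdot;F)$ in $L^1(B_R)$ for every $R$.*

**Proof.** By convexity, a line parallel to $w$ meets $\{x\in S:x+w\notin S\}$ in a set of length at most $\|w\|$. Hence $\int_{B_R}\Gamma(x,x+w;G)\,dx\le C_R\|w\|$ for every $G$. If $w$ is small, $(x,x+w)\in W$ for all $x\in B_R$. For almost every such $w$, the similarities at $(x,x+w)$ converge for almost every $x\in B_R$. By bounded convergence,

$$\limsup_n\int_{B_R}|SD(x;G_n)-SD(x;F)|\,dx\le2C_R\|w\|,$$

and $w$ can be taken arbitrarily small. ■

**Theorem 8** *Let $F$ be regular and satisfy (M), and let $G$ be any distribution. If $SS(x,y;G)=SS(x,y;F)$ for almost every $(x,y)$ in a neighborhood $W$ of the diagonal, then $G=F$.*

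**Proof.** By Lemma 7 for a constant sequence, the two depths agree almost everywhere. So the two functions $\Gamma$ agree almost everywhere on $W$, and $v(G)=v(F)>0$. In particular, $G$ is not concentrated on a hyperplane. Three cases are considered.

*Case 1: $F$ has a finite mean.* Besides the equalities just stated, this case only uses that $W$ is open and contains $(x,x)$ for all $x$ in a convex set $U$ with $F(U)=1$.

First, $G$ has a finite mean. Let $\varphi_i(z)$ be $\det(\hat X_1,\dots,\hat X_{d+1})$ with $X_i$ replaced by $z$, where the vertices have distribution $G$. Since $E|\varphi_i(X_i)|=d!\,v(G)<\infty$ and $X_i$ is independent of $\varphi_i$, each $\varphi_i$ is almost surely a $G$-integrable affine function. With positive probability $S$ is nondegenerate, and then the $\varphi_i$ span all affine functions. So every affine function is $G$-integrable.

For fixed $s$, the map $(x,z)\mapsto(x,y_s(x))$ is a linear bijection. Therefore, for almost every $z$ and all $s\in\{1,1/2,1/3,\dots\}$, Lemma 6 (i) gives

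$$J(z;G)\ge J_s(z;G)\ge\frac1sE_F\,Vol\{x\in S:\ y_s(x)\notin S,\ (x,y_s(x))\in W\}.$$

Under $F$, the simplex $S$ is almost surely a nondegenerate compact subset of $U$. For each such $S$, the restriction involving $W$ is void when $s$ is small. By (2) and Fatou's lemma, $J(z;G)\ge J(z;F)$.

Since $v(G)=v(F)$, it follows that $O(z;F)\le O(z;G)$ for almost every $z$, and by continuity for every $z$. Thus

$$\int O(z;F)\,dG(z)\le v(G)=v(F).$$

Lemma 5, with $r=1$, now gives $Vol(Z_F\triangle Z_G)=0$. Hence $Z_F=Z_G$ and $F=G$.

*Case 2: (M) holds with a nonconstant $\ell$.* (A constant $\ell$ falls under Case 1.) After an affine change of variables, $\ell(x)$ is the first coordinate $x^{(1)}$.

The depth of $F$ vanishes on $\{\ell<1\}$, and this implies $G(\ell<1)=0$. Otherwise, a support point of $G$ in that open set could be completed to $d+1$ affinely independent support points. With positive probability $S$ would be nondegenerate with a vertex in $\{\ell<1\}$, and $SD(\cdot;G)$ would have positive integral there.

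The projective map

$$\pi(x)=(1,x^{(2)},\dots,x^{(d)})/x^{(1)}$$

is a diffeomorphism of $U=\{\ell>0\}$ onto itself and is its own inverse. It preserves convex hulls and affine dependence. So the image $F'$ of $F$ is regular, has a finite mean by (M), and satisfies $SS(\pi x,\pi y;F')=SS(x,y;F)$ for $x,y\in U$. The same identity holds for the image $G'$ of $G$. The depths of $F'$ and $G'$ vanish outside $U$, so they agree almost everywhere. Their similarities agree almost everywhere on an open set containing $(x,x)$ for all $x\in U$. Case 1 gives $F'=G'$, and hence $F=G$.

*Case 3: $d\le2$.* Let $d=2$. We first show that $G$ is regular. If it is not, there is a point $a$ such that, with positive $G$-probability, $S$ is nondegenerate and $a\in\partial S$. Indeed, if $G$ has an atom, take it as $a$ and as a vertex. Otherwise, take a line of positive mass and a point $a$ dividing it into two half-lines of positive mass, with one vertex in each and the third off the line.

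Let $\theta_r$ be the proportion of $Ball(a,r)$ covered by $S$. The average of $\Gamma$ over $Ball(a,r)^2$ is $E[\theta_r(1-\theta_r)]$, and for small $r$ it is the same under $F$ and $G$. As $r\to0$, it has a positive limit under $G$. Under $F$ it tends to zero, since $Pr_F(a\in\partial S)=0$. This contradiction shows that $G$ is regular.

Let $L$ be a line with unit direction $u$, and let $\phi$ be continuous with compact support on $L$. Under either distribution, bounded convergence gives

$$\frac1s\int_L\phi(x)\,\Gamma(x,x+su)\,dx\ \xrightarrow[s\to0]{}\ E\left[\phi(b)\,I(S\cap L\text{ has positive length})\right],$$

where $b$ is the last point of $S\cap L$ in direction $u$. By Fubini's theorem, for almost every $u$ and almost every such $L$, the left-hand sides for $F$ and $G$ agree for almost every small $s$. Letting $\phi\uparrow1$, the probability that $S\cap L$ has positive length is the same under $F$ and $G$. For a regular distribution this probability is $1-p^3-(1-p)^3=3p(1-p)$, where $p$ is the mass of one side of $L$.

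Thus, for almost every direction, the distribution functions $P$ and $Q$ of the projections of $F$ and $G$ satisfy $P(1-P)=Q(1-Q)$ almost everywhere. For $d=1$, this identity is just the equality of the depths. By right continuity, $|P-\frac12|=|Q-\frac12|$ everywhere. As $P$ is continuous, there is a point at which $P=Q=\frac12$, and monotonicity then gives $P=Q$. The characteristic functions of $F$ and $G$ agree almost everywhere, so $F=G$. ■

### 4.2 Continuity and asymptotic properties

The tightness argument below uses the following selection theorem.

**Lemma 9 (Bárány (1982))** *There is $b_d>0$ such that, for all large $n$ and any $n$ points in general position in $\mathbb R^d$, some point belongs to at least $b_d\binom n{d+1}$ of the simplices that they span.*

As the simplices are closed, a perturbation and a passage to the limit extend this statement to any $n$ points, with repetitions allowed.

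Let $m=2^d+2d$, and let $\rho(F,G)$ be the supremum of $|F(A)-G(A)|$ over all intersections $A$ of at most $3m^2$ closed halfspaces. The next lemma extends the bound of Dümbgen (1992) from points to sets. The number of halfspaces does not depend on the set.

**Lemma 10** *For all distributions $F,G$ and all data $x_1,\dots,x_n$,*

$$\sup_K|SS(K;F)-SS(K;G)|\le(d+1)\rho(F,G),\qquad\sup_K|SS_n(K)-SS(K;F_n)|\le\frac{d(d+1)}{2n}.$$

**Proof.** The distribution of the vertices can be changed from $F$ to $G$ one vertex at a time. So it is enough to show that, for fixed $w_1,\dots,w_d$, the set

$$A=\{z:K\subseteq S[z,w_1,\dots,w_d]\}$$

is empty, is $\mathbb R^d$, or is an intersection of at most $3m^2$ closed halfspaces.

Let $T$ be the convex hull of the $w_i$, and let $P\subset\mathbb R^{d+1}$ be the convex cone generated by the $\hat w_i$. This cone has at most $2^d$ facets and its span is given by at most $d$ equations. Hence $P=\{a_1\ge0,\dots,a_m\ge0\}$ for some linear forms $a_j$.

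For $k\notin T$, we have $k\in S[z,w_1,\dots,w_d]$ exactly when $s\hat k-\hat z\in P$ for some real $s$ (the first coordinate forces $s\ge1$). Each inequality $sa_j(\hat k)\ge a_j(\hat z)$ defines an interval of values of $s$, possibly empty. Finitely many intervals have a common point exactly when every two do. So the condition is that, for all $i,j$,

$$(a_i(\hat z),a_j(\hat z))\in\mathbb R\cdot(a_i(\hat k),a_j(\hat k))-[0,\infty)^2 .$$

The right-hand side is a closed convex cone in the plane. Its intersection over $k\in K\setminus T$ is again such a cone, and therefore an intersection of at most three closed half-planes. This proves the claim about $A$.

Finally, $SS(K;F_n)$ corresponds to drawing $d+1$ indices with replacement, and $SS_n(K)$ is the same probability conditional on the indices being distinct. A repetition has probability at most $d(d+1)/(2n)$. ■

**Theorem 11** *Let $x_1,x_2,\dots$ be a random sample from any distribution $F$. There is a constant $C_d$, depending only on $d$, such that for all $n\ge d+1$ and $t>0$,*

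$$\sup_{K\subseteq\mathbb R^d}|SS_n(K)-SS(K;F)|\le C_d\sqrt{\frac{1+t}{n}}$$

*outside an event of probability at most $e^{-t}$. In particular, the supremum tends to zero almost surely.*

**Proof.** The sets defining $\rho$ form a VC class, so $E\rho(F_n,F)\le C'_dn^{-1/2}$ (Theorems 2.6.7 and 2.14.1 in van der Vaart and Wellner (1996)). Changing one observation changes $\rho(F_n,F)$ by at most $1/n$. By the inequality of McDiarmid (1989), it exceeds its mean by more than $\sqrt{t/(2n)}$ with probability at most $e^{-t}$. Apply Lemma 10. For the last statement, take $t=2\log n$ and use the Borel–Cantelli lemma. ■

**Lemma 12** *Let $F$ be regular. If $SD(\cdot;G_n)\to SD(\cdot;F)$ in $L^1(B_R)$ for every $R$, then the sequence $G_n$ is tight.*

**Proof.** Lemma 9 and Theorem 11 imply that $\sup_xSD(x;G)\ge b_d$ for every $G$.

Suppose that tightness fails. Along a subsequence there are $\delta>0$ and closed halfspaces $H_n$, whose distance to the origin tends to infinity, with $G_n(H_n)\ge\delta$. Applying the previous bound to $G_n$ conditioned on $H_n$, we find $z_n\in H_n$ with $SD(z_n;G_n)\ge b_d\delta^{d+1}/2$.

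Along a further subsequence the depths converge almost everywhere. Since $v(F)>0$, there are $c>0$, an index $n_0$ and a set $A\subseteq B_{R_0}$ of positive volume on which $SD(\cdot;G_n)\ge c$ for all $n\ge n_0$.

Let $x\in A$, and let $w$ be on the segment from $x$ to $z_n$. If one simplex contains $x$ and an independent one contains $z_n$, then by Carathéodory's theorem $w$ lies in the hull of $d+1$ of their $2d+2$ vertices. Hence

$$SD(w;G_n)\ge\binom{2d+2}{d+1}^{-1}SD(x;G_n)\,SD(z_n;G_n)\ge c',$$

with $c'>0$ independent of $n\geq n_0$, $x$ and $w$.

Since $SD(w;F)\le(d+1)Pr_F(\|X\|\ge\|w\|)$, we can choose $R>R_0$ such that $SD(w;F)\le c'/2$ whenever $\|w\|\ge R-R_0$. Put $t_n=R/\|z_n\|$, which tends to zero. For large $n$, the set $(1-t_n)A+t_nz_n$ lies in $\{R-R_0\le\|w\|\le R+R_0\}$, and on it the two depths differ by at least $c'/2$. Its volume tends to $Vol(A)>0$. This contradicts convergence in $L^1(B_{R+R_0})$. ■

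The main result can now be proved.

**Theorem 13** *Let $F$ be regular and let $G_n$ be any distributions. Consider the statements:*

*(i) $G_n$ converges weakly to $F$.*

*(ii) $\sup_{K\subseteq\mathbb R^d}|SS(K;G_n)-SS(K;F)|\to0$.*

*(iii) $\sup_{x\in\mathbb R^d}|SS(x,y;G_n)-SS(x,y;F)|\to0$ for every $y$.*

*(iv) $SS(x,y;G_n)\to SS(x,y;F)$ for almost every $(x,y)$ in some neighborhood of the diagonal.*

*Then (i) and (ii) are equivalent, and they imply (iii) and (iv). If $F$ satisfies (M), all four are equivalent. For an arbitrary data sequence, the same holds with $G_n=F_n$ and with $SS_n$ in place of $SS(\cdot;G_n)$.*

**Proof.** The implications (ii)$\Rightarrow$(iii)$\Rightarrow$(iv) are immediate. The assertion about $SS_n$ follows from the others by Lemma 10.

(i)$\Rightarrow$(ii). By Lemma 10, it is enough that $\rho(G_n,F)\to0$. This is a result of Ranga Rao (1962), and the argument is short. Take any sets $A_n=\{\varphi_{n,j}\ge0,\ j\le3m^2\}$, where the affine functions $\varphi_{n,j}$ have coefficient vectors of norm one. Every subsequence has a further one along which $\varphi_{n,j}\to\varphi_j\neq0$. Choose $Y_n\sim G_n$ and $Y\sim F$ with $Y_n\to Y$ almost surely. By regularity, $\varphi_j(Y)\ne0$ almost surely. So $I(Y_n\in A_n)-I(Y\in A_n)\to0$ almost surely, and $G_n(A_n)-F(A_n)\to0$.

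(ii)$\Rightarrow$(i). Let $H$ be an open halfspace and $A\subset H$ a finite set. By inclusion–exclusion,

$$1-(1-G_n(H))^{d+1}\ge Pr_{G_n}(S\cap A\ne\emptyset)=\sum_{\emptyset\ne K\subseteq A}(-1)^{\#K+1}SS(K;G_n),$$

and the right-hand side tends to $Pr_F(S\cap A\neq\emptyset)$. Let $A$ increase to a countable dense subset of $H$. Since $S$ is almost surely nondegenerate under $F$, this probability increases to $1-(1-F(H))^{d+1}$. Thus $\liminf G_n(H)\ge F(H)$. The same inequality for the opposite open halfspace gives $G_n(H)\to F(H)$, and the Cramér–Wold theorem gives (i).

(iv)$\Rightarrow$(i), under (M). By Lemmas 7 and 12, the sequence is tight. Let $G$ be the weak limit of a subsequence. The boundary of $S$ has volume zero, so $Pr_G(x\in\partial S)=0$ for almost every $x$. As a function of the vertices, $I(x,y\in S)$ is continuous wherever $x,y\notin\partial S$. Hence, along the subsequence, $SS(x,y;G_n)\to SS(x,y;G)$ for almost every $(x,y)$. By (iv) and Theorem 8, $G=F$. ■

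No independence is assumed in Theorem 13. For example, (ii) holds almost surely for every stationary ergodic sequence with a regular marginal distribution.

### 4.3 Rates of convergence

Let

$$\kappa(F,G)=\sup_H|F(H)-G(H)|,\qquad\Delta(F,G)=\sup_{x,y}|SS(x,y;F)-SS(x,y;G)|,$$

where $H$ runs over closed halfspaces.

**Theorem 14** *Let $F$ have a bounded density with bounded support. There are constants $c,C>0$, depending only on $F$, such that for every distribution $G$,*

$$c\,\kappa(F,G)^{9(d+1)}\le\Delta(F,G)\le\sup_K|SS(K;F)-SS(K;G)|\le C\,\kappa(F,G)^{1/(d+2)}.$$

**Proof.** Write $\kappa$ and $\Delta$ for the two distances. After scaling, $F$ is supported in $B_1$. Constants denoted by $C$ depend only on $F$. For the lower bound we may assume that $\Delta$ is positive, by Theorem 8, and small, since $\kappa\le1$.

*Step 1: truncation.* Let $A=\{2\le\|x\|\le4\}$. If $\|z\|>6$ and $t=3/\|z\|$, the map $x\mapsto(1-t)x+tz$ sends $B_1$ into $A$. So the convex hull of $S$ and $z$ meets $A$ in a set of volume at least $2^{-d}Vol(S\cap B_1)$. This hull is covered by the $d+2$ simplices spanned by its $d+2$ generating points. Drawing all these points from $G$ gives

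$$(d+2)\int_ASD(x;G)\,dx\ge2^{-d}\,G(\|z\|>6)\int_{B_1}SD(x;G)\,dx .$$

The left-hand side is at most $C\Delta$, and the last integral is at least $v(F)/2$. Hence $G(\|z\|>6)\le C\Delta$. Let $G^*$ be obtained by moving this mass to the origin. It is supported in $B_6$, and both $\Delta(F,G^*)$ and $\kappa(G,G^*)$ are at most $C\Delta$.

*Step 2: comparison of the zonoids.* Integrating over $B_6$ gives $|v(F)-v(G^*)|\le C\Delta$ and $|J_s(z;F)-J_s(z;G^*)|\le C\Delta/s$. By Lemma 6 (iii) for $F$ and (i) for $G^*$,

$$J(z;F)\le J(z;G^*)+C(s^{4/5}+\Delta/s),\qquad z\in B_6 .$$

Take $s=\Delta^{5/9}$ and integrate with respect to $G^*$. Then $\int O(z;F)\,dG^*(z)\le v(F)+C\Delta^{4/9}$, and Lemma 5 yields

$$Vol(Z_F\triangle rZ_{G^*})\le C\Delta^{2/9},\qquad|r-1|\le C\Delta .$$

*Step 3: comparison of the support functions.* The bodies $Z_F$ and $rZ_{G^*}$ have the same volume, contain the origin, and lie in a centered ball of radius $R\le C$. Suppose that, in some unit direction, the support function of one exceeds that of the other by $t>0$. Contract the first body with ratio $t/(2R)\le1$ towards a support point in that direction. The interior of this copy lies in the first body and misses the second. So $(t/(2R))^{d+1}Vol(Z_F)\le C\Delta^{2/9}$. Consequently, on the unit sphere,

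$$|h_F-h_{G^*}|\le Cb^2,\qquad\text{where } b=\Delta^{1/(9(d+1))}\le1 .$$

*Step 4: comparison on halfspaces.* Fix a unit vector $u$, and let $P$ and $Q$ be the distribution functions of $\langle u,X\rangle$ under $F$ and $G^*$. The function $P$ is Lipschitz, uniformly in $u$. For $|a|\le6$, convexity gives

$$2Q(a)-1\le\frac{h_{G^*}(-a-b,u)-h_{G^*}(-a,u)}{b}\le2P(a+b)-1+Cb\le2P(a)-1+Cb .$$

The backward difference gives the reverse bound, and $P(a)=Q(a)$ for $|a|>6$. So $\kappa(F,G^*)\le Cb$. With Step 1, $\kappa\le Cb$, which is the lower bound.

*Step 5: the upper bound.* This is a standard smoothing argument, and we may assume $\kappa>0$. Each one-dimensional projection of $G$ has mass at most $2\kappa$ outside $(-1,1]$. Integrating by parts on this interval, the characteristic functions of $F$ and $G$ differ at $\omega$ by at most $C\kappa(1+\|\omega\|)$.

Convolve both distributions with a fixed smooth density supported in $B_1$, rescaled to $B_\varepsilon$ with $\varepsilon\le1$. By Fourier inversion, the resulting densities differ by at most $C\kappa\varepsilon^{-d-1}$. One of them is supported in $B_2$, so the same bound holds in total variation.

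Moving the bounding hyperplanes of at most $3m^2$ halfspaces inwards or outwards by $2\varepsilon$ changes the $F$-mass of their intersection by at most $C\varepsilon$. It follows that $\rho(F,G)\le C(\varepsilon+\kappa\varepsilon^{-d-1})$. Take $\varepsilon=\kappa^{1/(d+2)}$ and apply Lemma 10. ■

For such an $F$ and any data sequence, Theorem 14 and Lemma 10 show that $\sup_{x,y}|SS_n(x,y)-SS(x,y;F)|$ decays polynomially in $n$ if, and only if, $\kappa(F_n,F)$ does. The exponent in the lower bound has to grow linearly with the dimension.

**Proposition 15** *Let $d\ge2$, and let $F$ have an infinitely differentiable even density $f$, supported in $B_1$, with $f(0)>0$. For this $F$, the exponent $9(d+1)$ in Theorem 14 cannot be replaced by any number smaller than $d-1$.*

**Proof.** Fix a unit vector $e$, and let $G_N$ have density $f(z)(1+\sin(N\langle e,z\rangle))$. Comparing the masses of the slab $0<\langle e,z\rangle\le\pi/N$ gives $\kappa(F,G_N)\ge c/N$ for large $N$. It remains to prove that $\Delta(F,G_N)\le CN^{-(d-1)}$.

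We may assume $x,y\in B_1$, since otherwise both similarities vanish. Their difference is a linear combination, with bounded coefficients, of the integrals

$$I_\sigma=\int I(x,y\in S[z_1,\dots,z_{d+1}])\,\exp\Big(iN\sum_j\sigma_j\langle e,z_j\rangle\Big)\prod_jf(z_j)\,dz,$$

where $\sigma\in\{-1,0,1\}^{d+1}$ is nonzero.

Let $L$ be a $(d-1)$-dimensional subspace orthogonal to $y-x$. For $w\in L$ with $\|w\|\le1/2$, the affine bijection $A_wz=z+\langle w,z-x\rangle e$ fixes $x$ and $y$. So substituting $A_wz_j$ for every $z_j$ leaves the indicator unchanged. Make this substitution, and average over $w$ with a fixed smooth radial density $\chi$ on $L$ supported in $\|w\|\le1/2$. If $\xi$ is the projection of $\sum_j\sigma_j(z_j-x)$ onto $L$, we obtain

$$|I_\sigma|\le\int\left|\int_L\exp(iN\langle w,\xi\rangle)\,\chi(w)(1+\langle w,e\rangle)^{d+1}\prod_jf(A_wz_j)\,dw\right|dz .$$

The inner integral vanishes unless all the $z_j$ are in $B_5$. There its amplitude has uniformly bounded derivatives in $w$ up to order $d$, so integration by parts bounds it by $C(1+N\|\xi\|)^{-d}$. Integrating first over a vertex with $\sigma_j\ne0$ gives $|I_\sigma|\le CN^{-(d-1)}$, uniformly in $x$ and $y$. ■

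## 5 APPLICATION TO CLUSTERING

To fill the gaps between groups, López and Romo (2010) compute the similarity matrix with respect to the completed distribution

$$G_n=\alpha_n\,Normal(\hat\mu,\hat\Sigma)+(1-\alpha_n)F_n,$$

where $\hat\mu$ and $\hat\Sigma$ are the sample mean and covariance matrix, and $\alpha_n=1/2$. Their consistency theorem does not cover this estimator. Theorem 13 determines exactly when it is consistent.

**Corollary 16** *Let the data be a random sample from a regular distribution $F$ with finite second moments, and let $\alpha_n\in[0,1]$ be nonrandom. If $F$ is normal or $\alpha_n\to0$, then statement (ii) of Theorem 13 holds almost surely. Otherwise, even statement (iv) fails almost surely.*

**Proof.** Let $\Phi$ be the normal distribution with the mean and covariance matrix of $F$. Almost surely, $F_n\to F$ and $Normal(\hat\mu,\hat\Sigma)\to\Phi$ weakly. Along any subsequence with $\alpha_n\to\alpha$, the limit of $G_n$ is then $\alpha\Phi+(1-\alpha)F$. This equals $F$ exactly when $\alpha=0$ or $F=\Phi$. Since $F$ satisfies (M), Theorem 13 applies. ■

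Under the same assumptions, a fixed weight $0<\alpha<1$ changes the target whenever $F$ is not normal, but it loses no information. The completed similarities converge uniformly to the similarity of $\alpha\Phi+(1-\alpha)F$, which determines this mixture by Theorem 8. The mixture has the mean and covariance matrix of $F$, so it determines $\Phi$, and then $F$.

## 6 CONCLUSION

For random samples from any distribution, simplicial similarity is consistent uniformly over all sets. For regular distributions satisfying (M), uniform convergence of the similarity of pairs is equivalent to weak convergence of the empirical distributions, and the values near the diagonal determine the distribution. In the plane, where the clustering examples of López and Romo (2010) take place, this covers every distribution admitted by their theorem.

Two questions are not settled here. For $d\ge3$ and regular distributions that fail (M), such as the multivariate Cauchy, the converse has been proved for the similarity of sets but not for that of pairs. Also, the best exponent in the lower bound of Theorem 14 has only been located between $d-1$ and $9(d+1)$.
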